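# Certified Priority Sampling: Optimal Streaming Triangle Estimation in Nearly Random Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** One-pass triangle estimators are often analyzed for a uniformly random edge order. We determine the memory needed when the order is only approximately uniform, and show that the assumption need not be trusted. Call an order $\kappa$-smooth if edges arrive at independent times in $[0,1]$, with unknown densities between $1/\kappa$ and $\kappa$. Fix $\kappa>1$ and a sufficiently small $\epsilon$. On graphs with at most $M$ edges and at least $T$ triangles, a $(1\pm\epsilon)$-estimate in one pass takes $\widetilde\Theta(\min\{M/\sqrt T,\ M^{3/2}/T\})$ space, for all $T$ up to a constant times $M^{3/2}$. For $T\le M$ we also determine the dependence on small $\epsilon$: the space is $\widetilde\Theta(\min\{M,\ M/(\epsilon\sqrt T)\})$. Our algorithm returns a confidence interval that is valid in every order chosen independently of its coins. For algorithms with this property, the lower bound holds even in exactly uniform order, when $T$ is at most a small constant times $M$.

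## 1 Introduction

The number of triangles $\Delta$ is a basic statistic of a network. When the network arrives as a stream of edges, a user wants an estimate of $\Delta$ together with a statement of its accuracy. The algorithms NES and PES of Etemadi and Lu [1] report both. They give the relative standard error (RSE) as one over the square root of the number of triangles observed.

This error bar rests on two simplifications. It drops the covariance of triangles that share an edge, and it is derived for uniformly random order, although [1] notes that real streams need not be uniform. Some assumption is necessary, because in arbitrary order one pass can require $\Omega(M)$ space even when $\Delta=\Theta(M)$ [2]. This raises two questions. How much memory is needed if the order is only roughly random? And can an algorithm recognize when the order has made its estimate unreliable?

We answer both with an algorithm called CPS (Certified Priority Sampling) and with matching lower bounds. CPS gives priority to an edge whose endpoints already have many common neighbors. At the end of the stream it checks, for every pair of nodes, whether the priority that the pair *would have* received was high enough. The check bounds the variance in every order, and the bound is small in smooth orders.

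Let $M$ be a known upper bound on the number of edges, and let $T$ be a lower bound on $\Delta$. Our contributions are the following.

1. **An interval valid in every order** chosen independently of the algorithm's coins (Theorem 1). In $\kappa$-smooth order, for fixed $\kappa\ge1$, its length is at most $\epsilon\Delta$ with space
$$\widetilde O\Big(\min\Big\{\frac{M}{\epsilon\sqrt T},\ \frac{M^{3/2}}{\epsilon^2T}\Big\}+\frac1{\epsilon^2}\Big).$$
Even in uniform order, this improves the bound $\widetilde O(M/(\epsilon^2\sqrt T))$ of [3].
2. **The space complexity in smooth order** (Theorem 2 and Corollary 2). For every fixed $\kappa>1$, CPS is optimal up to logarithmic factors. This holds for small fixed $\epsilon$ and all $T$ up to a constant times $M^{3/2}$, and for all small $\epsilon$ when $T\le M$.
3. **The cost of a valid error bar in uniform order** (Theorem 3). Let $T$ be at most a small constant times $M$, and let $\epsilon$ be small with $\epsilon^2T$ large. An interval that is valid in every order needs $\Omega(M/(\epsilon\sqrt T))$ bits to reach length $\epsilon\Delta$ in exactly uniform order.

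The lower bounds hold at constant failure probability and are not restricted to sampling algorithms.

## 2 Background and Related Work

The input is a simple graph $G$ with node labels in $\{1,\dots,N\}$, and each edge appears once in the stream. We assume that $N$ exceeds an absolute constant and that $M\le N^2$. A word has $O(\log N)$ bits. The notations $\widetilde O$ and $\widetilde\Theta$ hide powers of $\log N$ and constants depending on $\kappa$.

**Table 1. Notation.**

| Notation | Meaning |
|---|---|
| $m$, $M$ | Number of edges, and a known upper bound on it |
| $\Delta$, $T$ | Number of triangles, and a lower bound on it |
| $c(uv)$ | Number of common neighbors of $u$ and $v$, adjacent or not |
| $s$ | Memory parameter |
| $g$, $\sigma$ | Sampled subgraph, and the pool used to set priorities |
| $\pi_e$ | Probability that edge $e$ is added to $g$ |
| $V$ | Variance certificate |

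We use three standard facts: the sum of $c(e)$ over the edges is $3\Delta$, each node lies in at most $M$ triangles, and $\Delta\le M^{3/2}$.

**Definition.** An order is *$\kappa$-smooth* if each edge $e$ independently draws a time $\tau_e\in[0,1]$ from a density $f_e$ with $1/\kappa\le f_e\le\kappa$, and edges arrive by increasing time. The densities may depend arbitrarily on $G$ and $e$. The algorithm sees neither the times nor the densities.

The case $\kappa=1$ is uniformly random order.

### 2.1 Arbitrary order

Optimal one-pass bounds are known in terms of the largest numbers of triangles on an edge and on a node [2, 4, 5]. Without these parameters, and for fixed $\epsilon$, two passes achieve $\widetilde O(M/\sqrt T)$ space [6] and four passes achieve $\widetilde O(M^{3/2}/T)$ [7]. Priorities based on sampled triangles appear in [8]. Chen et al. [9] use a supplied predictor of heavy edges, and obtain a $1/\epsilon$ dependence when it is accurate.

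### 2.2 Random and nearly random order

The closest work is by McGregor and Vorotnikova [3]. In uniform order they use $\widetilde O(M/(\epsilon^2\sqrt T))$ space. They also prove an $\Omega(M/\sqrt T)$ bound for $T\le\sqrt M$ and polynomially small failure probability. We take from them the idea of finding heavy edges through node samples of growing prefixes.

Etgar et al. [10, 11] remove the need to know $T$, using extra passes or conditions on the graph. The verified algorithm in [10] checks a guess of $T$ but relies on uniform order. Other relaxations of uniform order were studied for quantiles [12] and connected components [13].

Our notion of validity follows testable learning [14], which Eden, Rubinfeld and Vasilyan [15] applied to arboricity assumptions in triangle counting. We apply it to the order of the stream.

Our lower bound builds on the Fourier method for hidden matching [16], its use for triangles through a hub [5], and the stepwise comparison of a biased stream with an unbiased one [17].

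### 2.3 A tail bound

Let $t=4\lceil\log_2N\rceil$ and $L=8t$.

**Lemma 1.** *If $Y$ is a sum of $t$-wise independent indicators and has mean $\mu$, then $\mu/2-L\le Y\le3\mu/2+L$ except with probability $8N^{-6}$.*

*Proof.* For even $t\ge4$, Bellare and Rompel [18] prove $\Pr(|Y-\mu|\ge a)\le8((t\mu+t^2)/a^2)^{t/2}$. Take $a=\mu/2+L$, so that $a^2\ge8(t\mu+t^2)$. ∎

## 3 Naive Edge Sampling and Its Error Bar

NES keeps each edge with probability $p$ and counts the number $\Delta_g$ of stored wedges closed by later edges. It returns $\Delta_g/p^2$ and reports an RSE of $\Delta_g^{-1/2}$.

This report can be wrong even in uniform order. Consider a *book*: an edge $uv$, called the spine, with $d$ common neighbors, called pages. Let $p\to0$ and $p^2d\to\infty$. With probability tending to $1/4$, the spine is not sampled and has time $\tau\in[1/4,1/2]$. NES then sees only triangles whose last edge is the spine. It returns about $\tau^2\Delta\le\Delta/4$, while the reported RSE tends to zero. PES similarly loses all triangles whose first edge is the spine.

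Thus an algorithm must raise the probability of keeping edges like the spine. To be valid in every order, it must also account for such edges that it has already discarded.

## 4 Certified Priority Sampling (CPS)

### 4.1 The algorithm

We first describe the core procedure, which takes an integer $s\ge2L$ and does not need to know $m$.

Phase $0$ consists of the first $s$ edges. For $j\ge1$, phase $j$ consists of positions $b_j+1,\dots,2b_j$, where $b_j=2^{j-1}s$. Its base probability is $p_j=2^{-j}$. Let $J\le2\log_2N$ be the last nonempty phase. If $J\ge1$, then $p_J>s/(2m)$.

Each node $w$ has a level $\ell(w)$, with $\Pr(\ell(w)\ge j)=p_j$ for $j\le2\log_2N$. Levels come from a $t$-wise independent hash function stored in $O(\log N)$ words. For a pair $uv$, define:

- $Y_j(uv)$, the number of nodes $w$ with $\ell(w)\ge j$ for which both $uw$ and $vw$ arrive before phase $j$;
- $y_j(uv)$, equal to $Y_j(uv)$ if $Y_j(uv)\ge2L$, and to $0$ otherwise;
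- $Z(uv)$, the number of common neighbors $w$ in $G$ with $\ell(w)\ge J$.

We use the convention $0/0=0$.

> **Algorithm 1: the core of CPS**
>
> Start with $X=0$, all $R_j=0$, and $g$ and $\sigma$ empty. For each new edge $e=uv$, in phase $j$:
>
> 1. For each $w$ with $uw,vw\in g$, add $1/(\pi_{uw}\pi_{vw})$ to $X$.
> 2. Add $y_j(e)$ to $R_j$.
> 3. Let $\pi_e$ be $\min\{1,\ p_j+s\,y_j(e)/R_j\}$, rounded up to a power of $1/2$. Using fresh coins, add $(e,\pi_e)$ to $g$ with probability $\pi_e$.
> 4. If $\max\{\ell(u),\ell(v)\}\ge j$, add $(e,j)$ to $\sigma$.
>
> At the end, put $\bar c(uv)=2(Z(uv)+L)/p_J$. Using the final values of $R_j$, compute
> $$K=\max_{1\le j\le J}\ \ \max_{uv:\ y_j(uv)\le R_j}\ \frac{\bar c(uv)}{p_j+s\,y_j(uv)/R_j},$$
> with $K=0$ if $J=0$. Return $X$ and $V=2K+(1/p_J-1)^2$.

Every edge counted by $Y_j$ or $Z$ is in $\sigma$, so these values can be computed when needed. The inner maximum ranges over pairs of nodes, because the algorithm no longer knows which pairs were edges.

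**Lemma 2.** *In every order, the expected number of stored edges is $O(s\log^2N)$.*

*Proof.* Phase $0$ adds at most $s$ edges to each of $g$ and $\sigma$. Phase $j\ge1$ adds at most $2p_jb_j=s$ edges to $\sigma$ in expectation. The values $y_j(e)$ are nonnegative integers with total at most $N^3$. Hence the ratios $y_j(e)/R_j$ in Step 3 sum to at most the harmonic number $1+\frac12+\dots+\frac1{N^3}$. The phase therefore adds $O(s\log N)$ edges to $g$ in expectation. ∎

### 4.2 Example

Take a book with $d$ pages, padded with disjoint edges, whose spine arrives in phase $j$. In uniform order, about $p_j(b_j/m)^2d$ sampled pages are complete before that phase. If this is well above $2L$, the spine gets priority and is kept. Otherwise $d/p_j=O(Lm^2/s^2)$, so the base probability already limits the spine's contribution to the variance.

Now let an adversary put the spine in the last phase, followed by all the pages. The spine gets no priority and is probably lost. However, $Z(uv)\approx p_Jd$ while $y_J(uv)=0$. Thus $K$ is at least of order $d/p_J$, and the algorithm reports a large uncertainty.

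### 4.3 The unbiased estimator

Fix the stream and the levels. This determines every $\pi_e$ and also $V$. Let $\xi_e=1/\pi_e$ if $e\in g$, and $\xi_e=0$ otherwise. These variables are independent, with mean $1$ and variance $\omega_e=1/\pi_e-1$.

Let $\mathcal P$ contain, for each triangle, the pair formed by its first two edges. Let $a_e$ be the number of pairs in $\mathcal P$ containing $e$. Then $|\mathcal P|=\Delta$, $a_e\le c(e)$, and $\sum_ea_e=2\Delta$.

**Lemma 3.** *Given the stream and the levels, $\mathbb EX=\Delta$ and*
$$\operatorname{var}(X)=\sum_ea_e^2\omega_e+\sum_{\{e,f\}\in\mathcal P}\omega_e\omega_f.$$

*Proof.* We have $X=\sum_{\{e,f\}\in\mathcal P}\xi_e\xi_f$, so
$$X-\Delta=\sum_ea_e(\xi_e-1)+\sum_{\{e,f\}\in\mathcal P}(\xi_e-1)(\xi_f-1).$$
All the terms have mean zero and are pairwise uncorrelated. ∎

### 4.4 The variance and its certificate

The first sum in Lemma 3 contains the shared-edge covariance omitted in [1]. The certificate controls it without any assumption on the order.

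**Lemma 4.** *For every fixed stream, $|X-\Delta|\le10\sqrt{V\Delta}$ with probability at least $0.98$.*

*Proof.* The mean of $Z(uv)$ is $p_Jc(uv)$. By Lemma 1, except with probability $4N^{-4}$, every pair satisfies
$$c(uv)\le\bar c(uv)\le3c(uv)+4L/p_J.\tag{1}$$
Fix levels for which (1) holds. Edges of phase $0$ have $\omega_e=0$. An edge $e$ of phase $j\ge1$ satisfies $y_j(e)\le R_j$, so it takes part in the maximum defining $K$. Since $R_j$ only grows, either $\pi_e=1$ or $\pi_e\ge p_j+s\,y_j(e)/R_j$ for the final $R_j$.

Hence $c(e)\omega_e\le K$ for every edge. Also $\omega_e\le1/p_J-1$. Lemma 3 now gives
$$\operatorname{var}(X)\le K\sum_ea_e+\Delta(1/p_J-1)^2=V\Delta.$$
Chebyshev's inequality completes the proof. ∎

Next we show that the certificate is small in smooth orders.

**Lemma 5.** *In a $\kappa$-smooth order, with probability at least $1-N^{-3}$ over the order and the levels,*
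$$V=O\big(\kappa^8(Lm^2/s^2+\Delta/s)\big).$$

*Proof.* If $J=0$, then $V=0$. Otherwise fix $1\le j\le J$ and put
$$\alpha=b_j/m,\qquad\lambda=p_j\alpha^2,\qquad\nu=32\kappa^4,\qquad\tau^-=\frac{\alpha}{4\kappa},\qquad\tau^+=4\kappa\alpha.$$
Over all phases and pairs, including (1), we apply Lemma 1 only $O(N^2\log N)$ times. With probability at least $1-N^{-3}$ all these applications succeed, and we assume that they do.

The number of edges with time at most $\tau^-$ has mean at most $b_j/4$. It is therefore at most $3b_j/8+L\le b_j$. If $\tau^+<1$, the number with time at most $\tau^+$ has mean at least $4b_j$, so it is at least $2b_j-L\ge b_j$. If $\tau^+\ge1$, that number is $m>b_j$. Thus the first $b_j$ edges include every edge with time at most $\tau^-$, and all of them have time at most $\tau^+$.

For a pair $uv$, let $Y^\pm$ count the common neighbors $w$ with $\ell(w)\ge j$ and $\tau_{uw},\tau_{vw}\le\tau^\pm$. Then $Y^-\le Y_j(uv)\le Y^+$. Different nodes $w$ involve different edges, so each count is a sum of $t$-wise independent indicators. By smoothness,
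$$\mathbb EY^-\ge\frac{\lambda c(uv)}{16\kappa^4},\qquad\mathbb EY^+\le16\kappa^4\lambda c(uv).$$
Lemma 1 gives
$$\lambda c(uv)/\nu-L\le Y_j(uv)\le\nu\lambda c(uv)+L.\tag{2}$$

Because of the threshold $2L$, the upper bound implies $y_j(uv)\le2\nu\lambda c(uv)$. Summing over the edges of phase $j$ gives $R_j\le6\nu\lambda\Delta$. We use the lower bound in (2) in two cases.

- If $y_j(uv)=0$, then $c(uv)\le3L\nu/\lambda$. Since $p_j\alpha=s/(2m)$, we get $c(uv)/p_j\le12\nu Lm^2/s^2$.
- If $y_j(uv)>0$, then $c(uv)\le3\nu y_j(uv)/(2\lambda)$. Hence $c(uv)R_j/(s\,y_j(uv))\le9\nu^2\Delta/s$.

Combining these with (1) and $p_j\ge p_J>s/(2m)$ yields
$$K\le(36\nu+16)Lm^2/s^2+27\nu^2\Delta/s.$$
Finally, $(1/p_J-1)^2\le4m^2/s^2$. ∎

### 4.5 The confidence interval

When $s$ is below $\sqrt M$, it pays to sample nodes first and run the core on the induced subgraph. The next lemma bounds the error of this step, which does not depend on the order.

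**Lemma 6.** *Keep each node with probability $r\in[M^{-1/2},1]$, six-wise independently. Let $\Delta'$ be the number of triangles in the induced subgraph. Then*
$$\mathbb E\,|\Delta'/r^3-\Delta|\le6\sqrt{\Delta M/r}.$$

*Proof.* At most $2/r$ nodes have degree above $rM$. The number of triangles meeting these nodes is at most $\min\{\Delta,2M/r\}\le\sqrt{2\Delta M/r}$. They contribute at most twice this amount to the expected absolute error.

Each remaining triangle shares an edge with at most $3rM$ triangles, and a node with at most $3M$ triangles. The rescaled count of the remaining triangles is unbiased and has variance at most
$$\Delta\big(r^{-3}+3rM\cdot r^{-2}+3M\cdot r^{-1}\big)\le7\Delta M/r.$$
The lemma follows from $2\sqrt2+\sqrt7<6$. ∎

Let $r$ be $\min\{1,s/\sqrt M\}$, rounded up to a power of $1/2$. One *run* samples nodes at rate $r$ and applies Algorithm 1, with independent randomness, to the induced substream. It sets
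$$\widehat\Delta=\frac X{r^3},\qquad U=10^6\Big(\frac V{r^3}+\frac Mr\,\mathbf 1_{r<1}\Big),$$
and returns the interval
$$I=\{D\ge0:(\widehat\Delta-D)^2\le UD\}.$$
A run that exceeds $100$ times the bound of Lemma 2 stops and returns $[0,\infty)$.

CPS performs an odd number $\Theta(\log N)$ of independent runs in parallel. It returns the interval from the median left endpoint to the median right endpoint. Its only inputs are $N$, $M$ and $s$.

**Theorem 1.** *For $s\ge2L$, CPS makes one pass and uses $O(s\log^3N)$ words. Let $G$ have at most $M$ edges.*

*(a) In every fixed order, its interval contains $\Delta$ with probability at least $1-1/N$.*

*(b) In every $\kappa$-smooth order, with probability at least $1-1/N$, its interval contains $\Delta$ and has length $O(\sqrt{W\Delta}+W)$, where*
$$W=\kappa^8\Big(\min\Big\{\frac{M^2}{s^2},\frac{M^{3/2}}s\Big\}\log N+\frac\Delta s\Big).$$

*Proof.* The stopping rule gives the space bound. Fix an order, and let $m'$ be the number of edges in the substream of a run. Call the run *good* if:

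1. it does not stop early;
2. $m'\le100r^2M$ and $\Delta'\le100r^3\Delta$;
3. $|\Delta'/r^3-\Delta|\le600\sqrt{\Delta M/r}\cdot\mathbf 1_{r<1}$;
4. $|X-\Delta'|\le10\sqrt{V\Delta'}$.

By Markov's inequality and Lemmas 2, 4 and 6, a run is good with probability at least $0.94$. In a good run,
$$|\widehat\Delta-\Delta|\le100\sqrt{\Delta V/r^3}+600\sqrt{\Delta M/r}\cdot\mathbf 1_{r<1}\le\sqrt{U\Delta}.$$
Hence $\Delta\in I$. The length of $I$ is $\sqrt{U^2+4U\widehat\Delta}$, which is at most $U+2\sqrt{U\Delta}$ because $\widehat\Delta\le\Delta+\sqrt{U\Delta}$.

Given the order, the runs are independent. By Hoeffding's inequality, a majority are good except with probability $1/(2N)$. This proves (a).

For (b), the order induced on a node sample is again $\kappa$-smooth. By a union bound, the conclusion of Lemma 5 holds in all runs except with probability $1/(2N)$. Each good run then has
$$U=O\Big(\kappa^8\Big(\frac{LrM^2}{s^2}+\frac\Delta s\Big)+\frac Mr\,\mathbf 1_{r<1}\Big).$$
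If $r=1$, then $s>\sqrt M/2$. If $r<1$, then $s<\sqrt M$ and $r=\Theta(s/\sqrt M)$. In both cases $U=O(W)$. So a majority of the intervals contain $\Delta$ and have both endpoints within $O(\sqrt{W\Delta}+W)$ of it. The same is then true of the median endpoints. ∎

### 4.6 The sample size

**Corollary 1.** *Fix $\kappa\ge1$ and let $0<\epsilon<1$. For a sufficiently large constant $C_\kappa$, take*
$$s\ge C_\kappa\log N\Big(\min\Big\{\frac M{\epsilon\sqrt T},\frac{M^{3/2}}{\epsilon^2T}\Big\}+\frac1{\epsilon^2}\Big).$$
*Then the length in Theorem 1(b) is at most $\epsilon\Delta$ whenever $\Delta\ge T$.*

*Proof.* A large $C_\kappa$ makes $W$ an arbitrarily small constant multiple of $\epsilon^2\Delta$. ∎

## 5 Lower Bounds

In this section an algorithm has $S\ge1$ bits of memory, including all counters. It also has free access to a random string. We take $N\ge M$.

### 5.1 The hard streams

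Fix integers $k,n\ge1$ and reals $0<\theta\le1/2$ and $0\le\beta\le\eta<1$. There are $k$ hubs and two sets $A,B$ of $n$ leaves each. Every leaf $u$ has an independent uniform sign $x_u\in\{-1,1\}$.

The potential edges are all hub–leaf pairs and all *leaf pairs* $uv\in A\times B$. Each draws an independent uniform time $\tau\in[0,1]$. Given the signs and times, they are present independently, with these probabilities:

| Potential edge | $\tau\le1/3$ | $1/3<\tau\le2/3$ | $\tau>2/3$ |
|---|---|---|---|
| Hub to leaf $u$ | $(1+\eta x_u)/2$ | $1/2$ | $1/2$ |
| Leaf pair $uv$ | $\theta$ | $\theta(1+\beta x_ux_v)$ | $\theta$ |

The present edges arrive by increasing time. Call this distribution $P_\beta$, and put $F=\theta n^2$.

The hubs reveal the signs only during the first third of the stream. In the second third, the bias $\beta$ creates extra triangles. We will show that noticing them requires remembering many signs.

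**Lemma 7.** *Under $P_\beta$, given the signs and the graph, the order is $1/(1-\eta)$-smooth. The expected number of edges is $kn+F$, and*
$$\mathbb E\Delta=\frac{kF}4\Big(1+\frac{\beta\eta^2}{27}\Big),\qquad\operatorname{var}(\Delta)\le k^2\Big(2F+\frac{8F^2}n\Big).$$

*Proof.* Given the signs and the graph, the times of the present edges are independent. Each density is proportional to a row of the table. Its largest and smallest values have ratio at most $1/(1-\eta)$, and they lie on either side of $1$. This proves smoothness. The expected number of edges is immediate.

Every triangle consists of a hub and a leaf pair $uv$. Given the signs, such a triple is a triangle with probability
$$\frac\theta4\Big(1+\frac{\eta x_u}3\Big)\Big(1+\frac{\eta x_v}3\Big)\Big(1+\frac{\beta x_ux_v}3\Big).$$
Averaging over the signs gives the mean.

Triples with no common leaf are independent. There are $k^2n^2$ ordered pairs of triples with the same two leaves, each with joint probability at most $2\theta$. There are at most $2k^2n^3$ ordered pairs with exactly one common leaf, each with joint probability at most $4\theta^2$. Adding these gives the variance bound. ∎

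### 5.2 Small memory cannot detect the bias

**Lemma 8.** *Let $x$ be a uniform sign vector, and let $Q$ be a jointly distributed random variable with at most $2^S$ values. Then*
$$\mathbb E\sum_{u<v}\mathbb E[x_ux_v\mid Q]^2\le4(S+4)^2.$$

*Proof.* We use the hypercontractive inequality [19]. For a real function $f$ on the Boolean cube and $0\le\rho\le1$, it states that $\sum_{C}\rho^{|C|}\widehat f(C)^2\le\|f\|_{1+\rho}^2$, where $C$ ranges over sets of coordinates.

Suppose $\Pr(Q=q)=2^{-h}$. Let $f$ be the density of $x$ given $Q=q$, relative to the uniform law. Then $0\le f\le2^h$ and $\mathbb Ef=1$, so $\|f\|_{1+\rho}^2\le4^{h\rho}$. Taking $\rho=1/(1+h)$ gives
$$\sum_{u<v}\mathbb E[x_ux_v\mid Q=q]^2\le4(1+h)^2.$$
Regard $h$ as a function of $Q$. For $a\ge0$ we have $\Pr(h>S+a)\le2^{-a}$, so $\mathbb E(h-S)_+^2\le2/(\ln2)^2<9$. The triangle inequality in $L^2$ gives $\mathbb E(1+h)^2\le(S+4)^2$. ∎

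**Lemma 9.** *For any one-pass algorithm with $S$ bits, the outputs under $P_\beta$ and $P_0$ have total variation distance at most $2\beta(S+4)\sqrt F/n$.*

*Proof.* Let $H_0$ consist of the random string, the times of all hub–leaf pairs, and the sorted list $\tau_1<\dots<\tau_{n^2}$ of the times of the leaf pairs. Let $e_i$ be the leaf pair with time $\tau_i$, whether present or not. The sequence $(e_i)$ is a uniform permutation, independent of $H_0$ and $x$. Put $H_i=(H_0,e_1,\dots,e_i)$.

Condition on $H_0$. Let $n_1,n_2,n_3$ be the numbers of times $\tau_i$ in the three thirds of $[0,1]$. Let $Q_{n_1}$ be the memory state at time $1/3$. For $n_1<i\le n_1+n_2$, let $Q_i$ be the state just after time $\tau_i$.

Let $D_i$ be the Kullback–Leibler divergence of the law of $(H_i,Q_i)$ under $P_\beta$ from its law under $P_0$. The two distributions agree up to time $1/3$, so $D_{n_1}=0$.

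Consider a step $i$ in the middle third. The state $Q_i$ is determined by $Q_{i-1}$ and three new inputs.

- The first is the presence of the intervening hub edges. These are fresh fair coins under both distributions.
- The second is the pair $e_i$. Under both distributions, given $H_{i-1}$, it is uniform among the unused pairs and independent of $(x,Q_{i-1})$. At least $n_3+1$ pairs are unused.
- The third is the presence of $e_i=uv$. Given $H_{i-1}$, $Q_{i-1}$ and the first two inputs, its probability is $\theta$ under $P_0$ and $\theta(1+\beta\gamma_{uv})$ under $P_\beta$, where
$$\gamma_{uv}=\mathbb E_\beta[x_ux_v\mid H_{i-1},Q_{i-1}].$$

The divergence of Bernoulli$(q)$ from Bernoulli$(\theta)$ is at most $(q-\theta)^2/(\theta(1-\theta))$. By the chain rule and data processing,
$$D_i-D_{i-1}\le\frac{2\theta\beta^2}{n_3+1}\,\mathbb E_\beta\sum_{uv\in A\times B}\gamma_{uv}^2\le\frac{8\theta\beta^2(S+4)^2}{n_3+1}.$$
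The last step is Lemma 8, which applies because $x$ is uniform given $H_{i-1}$.

Given $(H_{n_1+n_2},Q_{n_1+n_2})$, the rest of the stream has the same law under both distributions. It cannot increase the divergence.

It remains to average over $H_0$. Given $n_2+n_3=a$, the count $n_3$ is binomial with parameters $a$ and $1/2$, so
$$\mathbb E\Big[\frac{n_2}{n_3+1}\ \Big|\ n_2+n_3=a\Big]=2^{-a}\sum_{l=0}^{a}\binom al\frac{a-l}{l+1}=2^{-a}\sum_{l=0}^{a-1}\binom a{l+1}\le1.$$
The divergence of the outputs is therefore at most $8\theta\beta^2(S+4)^2$. Pinsker's inequality and $\theta=F/n^2$ finish the proof. ∎

### 5.3 Smooth order

**Theorem 2.** *For every $\kappa>1$ there is $c_0>0$ with the following property. Let*
$$T\le c_0M^{3/2},\qquad\epsilon\le c_0,\qquad\epsilon^2\min\{T,M^2/T\}\ge1/c_0.$$
*Suppose a one-pass algorithm returns a $(1\pm\epsilon)$-estimate of $\Delta$ with probability at least $2/3$, for every graph with at most $M$ edges and at least $T$ triangles, in every $\kappa$-smooth order. Then*
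$$S\ge\frac{c_0}\epsilon\min\Big\{\frac M{\sqrt T},\frac{M^{3/2}}T\Big\}.$$

*Proof.* Set
$$\eta=1-\frac1\kappa,\quad\beta=\frac{216\epsilon}{\eta^2},\quad k=\Big\lceil\frac{1600T}M\Big\rceil,\quad n=\Big\lfloor\frac M{200k}\Big\rfloor,\quad F=\frac{8T}k,$$
and $\theta=F/n^2$. The hypotheses force $M\ge c_0^{-3}$. For small $c_0$ we have $\beta\le\eta$, $n\ge1$, $\theta\le1/2$ and $k+2n\le M$. Also $kn+F\le M/100$.

If $T\le M$, then $F=\Theta(T)$ and $n=\Theta(M)$. If $T>M$, then $F=\Theta(M)$ and $n=\Theta(M^2/T)$. Hence
$$\min\{F,n\}=\Theta\Big(\min\Big\{T,\frac{M^2}T\Big\}\Big),\qquad\frac n{\sqrt F}=\Theta\Big(\min\Big\{\frac M{\sqrt T},\frac{M^{3/2}}T\Big\}\Big).\tag{3}$$

By Lemma 7, the mean of $\Delta$ is $2T$ under $P_0$ and $2T(1+8\epsilon)$ under $P_\beta$. Its variance is at most $640T^2/\min\{F,n\}$ under both. For small $c_0$, Markov's and Chebyshev's inequalities show that, under either distribution, with probability at least $0.98$,
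$$m\le M\quad\text{and}\quad|\Delta-\mathbb E\Delta|\le2\epsilon T.\tag{4}$$
This event depends only on the graph, and it implies $\Delta\ge T$. Given the signs and a graph satisfying (4), the order is $\kappa$-smooth, so the algorithm's guarantee applies.

Under $P_0$ the output is therefore at most $2T(1+\epsilon)^2$ with probability at least $2/3-0.02$. Under $P_\beta$ it is at least $2T(1+7\epsilon)(1-\epsilon)$ with at least the same probability. The second threshold exceeds the first when $\epsilon<1/2$. So the outputs have total variation distance more than $1/4$.

Lemma 9 gives $5S\ge S+4\ge n/(8\beta\sqrt F)$. The theorem follows from (3), after decreasing $c_0$ if necessary. ∎

### 5.4 Valid intervals in uniform order

**Theorem 3.** *There is an absolute constant $c_1>0$ with the following property. Let $T\le c_1M$, $\epsilon\le c_1$ and $\epsilon^2T\ge1/c_1$. Suppose that, on every graph with at most $M$ edges and at least $T$ triangles, a one-pass algorithm returns an interval such that:*

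*(i) in every fixed order, it contains $\Delta$ with probability at least $0.9$;*

*(ii) in uniformly random order, it has length at most $\epsilon\Delta$ with probability at least $0.9$.*

*Then $S\ge c_1M/(\epsilon\sqrt T)$.*

*Proof.* Use the parameters of Theorem 2 with $\kappa=2$. For small $c_1$ we have $k=1$. Under $P_0$, the sign $x_u$ then affects only the pair joining $u$ to the single hub. After averaging over the signs, the potential edges are independent and their presence does not depend on their times. So, given the graph, the order under $P_0$ is exactly uniform.

By (i), (ii) and (4), the right endpoint under $P_0$ is at most $2T(1+\epsilon)^2$ with probability at least $0.78$. By (i) and (4), the right endpoint under $P_\beta$ is at least $2T(1+7\epsilon)$ with probability at least $0.88$. The outputs again have total variation distance more than $1/4$. Lemma 9 and (3) give the bound. ∎

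### 5.5 An implication of Theorems 1–3

**Corollary 2.** *Fix $\kappa>1$, let $\epsilon\le c_0$, and let $M\le N$ be sufficiently large. The one-pass space complexity of $(1\pm\epsilon)$-estimation in $\kappa$-smooth order is*

*(a) $\widetilde\Theta(\min\{M,\ M/(\epsilon\sqrt T)\})$ for $1\le T\le M$, uniformly in $\epsilon$;*

*(b) $\widetilde\Theta(\min\{M/\sqrt T,\ M^{3/2}/T\})$ for fixed $\epsilon$ and $1\le T\le c_0M^{3/2}$.*

*Proof.* For the upper bound in (a), store the graph if $\epsilon^2T<1$. Otherwise $\epsilon^{-2}\le\sqrt T/\epsilon\le M/(\epsilon\sqrt T)$, and Corollary 1 applies.

The lower bound in (a) is Theorem 2 when $\epsilon^2T\ge1/c_0$. Otherwise replace $T$ by $T'=\min\{M,1/(c_0\epsilon^2)\}$ and $\epsilon$ by $(c_0T')^{-1/2}$. Neither parameter decreases, so the problem becomes no harder, and Theorem 2 gives $\Omega(M)$.

Part (b) follows from (a) when $T\le M$. When $T>M$ it follows from Corollary 1 and Theorem 2, since $M^2/T\ge\sqrt M$ is large. ∎

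These results also locate the error formula of [1]. Write $p=s/M\le1$, and suppose $p^{-2}\le\Delta\le M$. In smooth order, the interval of CPS has relative length $\widetilde O((p^2\Delta)^{-1/2})$. Since $p^2\Delta=\mathbb E\Delta_g$, this is the RSE that NES reports, up to logarithmic factors. NES does not always attain that accuracy, as Section 3 shows, but CPS attains it on every such graph. In the range of Theorem 3, no interval valid in every order improves on it in the worst case by more than logarithmic factors.

## 6 Conclusion and Discussion

We determined the one-pass space complexity of triangle estimation in smooth order, up to logarithmic factors and for small fixed error. It equals the space known to suffice for several passes in arbitrary order. It is the same for every fixed $\kappa>1$, however close to $1$. The optimal space also suffices for an error bar that stays valid when the order is not random at all.

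The results have three limits. For $T>M$, our upper and lower bounds can differ by a factor of $1/\epsilon$. The lower bounds do not cover algorithms that need only be correct in exactly uniform order, and such algorithms may use less space. Finally, we have not optimized constants or running time, and we report no experiments.

## References

[1] R. Etemadi and J. Lu. PES: Priority edge sampling in streaming triangle estimation. arXiv:1812.01200, 2018.

[2] V. Braverman, R. Ostrovsky and D. Vilenchik. How hard is counting triangles in the streaming model? ICALP, 2013.

[3] A. McGregor and S. Vorotnikova. Triangle and four cycle counting in the data stream model. PODS, 2020.

[4] R. Jayaram and J. Kallaugher. An optimal algorithm for triangle counting in the stream. arXiv:2105.01785, 2021.

[5] J. Kallaugher and E. Price. A hybrid sampling scheme for triangle counting. SODA, 2017.

[6] A. McGregor, S. Vorotnikova and H. T. Vu. Better algorithms for counting triangles in data streams. PODS, 2016.

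[7] S. K. Bera and A. Chakrabarti. Towards tighter space bounds for counting triangles and other substructures in graph streams. STACS, 2017.

[8] N. K. Ahmed, N. Duffield, T. Willke and R. A. Rossi. On sampling from massive graph streams. arXiv:1703.02625, 2017.

[9] J. Y. Chen et al. Triangle and four cycle counting with predictions in graph streams. arXiv:2203.09572, 2022.

[10] A. Etgar, A. Gilbert, Q. C. Liu and A. McGregor. Parameter-free triangle counting. arXiv:2609.24829, 2026.

[11] A. Etgar, A. Gilbert, Q. C. Liu and A. McGregor. Scalable triangle counting: The threshold algorithm. arXiv:2609.15848, 2026.

[12] S. Guha and A. McGregor. Stream order and order statistics: Quantile estimation in random-order streams. SIAM Journal on Computing, 2009.

[13] A. Chiplunkar, J. Kallaugher, M. Kapralov and E. Price. Factorial lower bounds for (almost) random order streams. FOCS, 2022.

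[14] R. Rubinfeld and A. Vasilyan. Testing distributional assumptions of learning algorithms. STOC, 2023.

[15] T. Eden, R. Rubinfeld and A. Vasilyan. Testable algorithms for approximately counting edges and triangles in sublinear time and space. arXiv:2509.20351, 2025.

[16] D. Gavinsky, J. Kempe, I. Kerenidis, R. Raz and R. de Wolf. Exponential separations for one-way quantum communication complexity, with applications to cryptography. STOC, 2007.

[17] M. Kapralov, S. Khanna and M. Sudan. Streaming lower bounds for approximating MAX-CUT. SODA, 2015.

[18] M. Bellare and J. Rompel. Randomness-efficient oblivious sampling. FOCS, 1994.

[19] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
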